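# STAR SEARCH — A SHORTER SHOW

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A particle is hidden on a star with finitely many directions, according to a known distribution with bounded support and no mass at the origin. Kella proved that, under a monotonicity condition on this distribution, the expected search time is minimized by exhausting the directions in nonincreasing order of probability per unit length. Under strict monotonicity, no other way of searching is optimal. A short proof of both assertions is given, in which one elementary inequality is summed over the steps of an arbitrary search plan. Plans with infinitesimal oscillations need no separate treatment.

## 1. Introduction

A searcher starts at the common endpoint of $k$ half-lines and moves at unit speed until reaching a particle whose location has a known distribution. When the support is bounded, the simplest course is to take the directions one at a time and follow each to the end of the support. In general it may be better to turn back early and return later. The main theorem of Kella [7] (Theorem 3.1 there and here) gives a condition under which this never helps, and determines the best order of the directions. Our purpose is to prove that theorem more simply. The game studied in the last section of [7] is a separate problem and is not considered.

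The proof in [7] improves a given plan successively. Plans without a first step are first set aside by an argument of Beck [3]. Then, within an induction on $k$, one of two modifications of the first step is shown to do no harm. The modifications are iterated, possibly forever, so a limiting argument is needed. Finally, an interchange lemma supplies the order.

Here no plan is modified. We bound the cost of a single step by an inequality which is affine in one variable, and so need only be checked at two points. Summing over the steps gives the optimal value, and the case of equality gives the optimal plans. There is no reduction to plans with a first step, no induction and no limit of plans, and no outside result on search or scheduling is used. Section 2 fixes the notation and Section 3 contains the proof.

The problem with two directions goes back to Bellman [4], Beck [2] and Franck [5], and plans that begin with an infinitesimal oscillation were introduced in Beck [3]. Gal [6] studied the minimax problem on a star. Apart from [7], the closest work is Alpern and Lidbetter [1]. They characterize the optimality of exhaustive search by a pointwise upper bound on the distribution functions, in two cases: when all directions have the same probability per unit length (their Theorem 6), and when $k=2$ (their Theorem 7). These cases do not cover the general star of Kella's theorem. The idea of replacing monotonicity by a pointwise bound, which reappears in our closing remarks, is theirs. The optimal order is the ratio rule of Smith [8], and counting the cost of an ordering pair by pair, as in (3.6) below, is a standard device in scheduling. What we add is Lemma 3.1, which makes that device apply to a searcher who may turn back and retrace ground.

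## 2. Preliminaries

Let $K=\{1,\dots,k\}$. The **location** of the particle is a random pair $(D,I)\in(0,\infty)\times K$, consisting of its distance from the origin and its direction. As in [7], every direction has positive probability and $D$ is bounded. Put

$$
p_i=P(I=i),\qquad F_i(t)=P(D\le t\mid I=i).
$$

Let $A_i$ be the (closed) support of $F_i$, and set $b_i=\max A_i$ and $r_i=b_i/p_i$. Thus $F_i(t)<1$ exactly when $t<b_i$.

A **search plan** is a family $\varphi=((t_n,i_n))_{n\in L}$ of elements of $(0,\infty)\times K$, indexed by any countable linearly ordered set $L$. In **step** $n$, which starts at time $2\sum_{m<n}t_m$, the searcher goes out to distance $t_n$ in direction $i_n$ and returns to the origin. Once steps of length zero are deleted, every ordinary or generalized search plan of [7] is of this form.

Let $T_\varphi$ be the time at which the particle is reached. Plans with $ET_\varphi=\infty$ cannot be optimal and are disregarded from now on. Only finitely many steps of length at least $D$ fit into a finite time. Hence, almost surely, there is a first step $N$ with $i_N=I$ and $t_N\ge D$. Since $T_\varphi=D+2\sum_{n<N}t_n$,

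$$
ET_\varphi=ED+2\sum_{n\in L}t_nP(N>n). \tag{2.1}
$$

Finally, write $q_n=P(N=n)$ and $u_n=P(N>n,\ I\ne i_n)$, so that

$$
\sum_{n:\ i_n=i}q_n=p_i,\qquad u_n=\sum_{m>n:\ i_m\ne i_n}q_m\le 1-p_{i_n}. \tag{2.2}
$$

All series in this paper have nonnegative terms and may be rearranged freely.

## 3. Optimality of Exhaustive Search Plans

*Definition 3.1:* Let $\pi$ be a permutation of $K$. An **exhaustive search plan** (ESP) with order $\pi$ is a plan that begins with $k$ steps in the directions $\pi(1),\dots,\pi(k)$. The first $k-1$ of them have lengths $b_{\pi(1)},\dots,b_{\pi(k-1)}$, and the last has length at least $b_{\pi(k)}$.

In [7] the last length is written as $b_{\pi(k)}$. The search is over once that distance is reached, so later motion has no effect on the cost, and uniqueness can only be meant up to such motion.

**THEOREM 3.1** (Kella [7]): *Suppose that for each $i\in K$ the function $h_i(t)=t[F_i(t)^{-1}-p_i]$ is nonincreasing on $A_i$. Then*

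$$
\min_\varphi ET_\varphi=ED+2\sum_{i<j}\min(b_ip_j,\ b_jp_i), \tag{3.1}
$$

*and the minimum is attained by every ESP whose order satisfies*

$$
\frac{p_{\pi(1)}}{b_{\pi(1)}}\ge\cdots\ge\frac{p_{\pi(k)}}{b_{\pi(k)}}. \tag{3.2}
$$

*If each $h_i$ is strictly decreasing on $A_i$, then no other search plan attains it.*

We shall evaluate $h_i$ only where $F_i>0$. The proof rests on the following bound for a single term of (2.1).

**LEMMA 3.1:** *Let $n$ be a step of a search plan, let $i=i_n$, and suppose that $h_i$ is nonincreasing on $A_i$. Then*

$$
t_nP(N>n)\ge r_i\,q_nu_n. \tag{3.3}
$$

*The inequality is strict if $h_i$ is strictly decreasing on $A_i$, $q_n>0$ and $t_n<b_i$.*

*Proof:* We may assume that $q_n>0$. Abbreviate $t=t_n$, $p=p_i$, $b=b_i$ and $F=F_i(t)$, and note that $0<q_n\le pF$. Let $s$ be the largest point of $A_i$ not exceeding $t$. Then $F_i(s)=F$, and so

$$
t(F^{-1}-p)\ge h_i(s)\ge h_i(b)=b(1-p). \tag{3.4}
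$$

It follows that

$$
t\,[\,p(1-F)+u\,]\ge bFu\qquad\text{for }0\le u\le 1-p. \tag{3.5}
$$

Indeed, both sides are affine in $u$. At $u=0$ the inequality reads $tp(1-F)\ge0$, and at $u=1-p$ it is (3.4) multiplied by $F$.

Since $q_n>0$, no earlier step has gone as far as $t$ in direction $i$. Therefore $P(N>n)=p(1-F)+u_n$. Taking $u=u_n$ in (3.5) and using $bF=r_ipF\ge r_iq_n$ gives (3.3).

If $t<b$, then $F<1$ and $s<b$. For strictly decreasing $h_i$, inequality (3.5) is then strict at both endpoints, and hence at $u_n$. ∎

*Proof of Theorem 3.1:* For any search plan, (3.3) and (2.2) give

$$
\begin{aligned}
\sum_n t_nP(N>n)
&\ge\sum_{n<m:\ i_n\ne i_m} r_{i_n}\,q_nq_m\\
&\ge\sum_{n<m:\ i_n\ne i_m}\min(r_{i_n},r_{i_m})\,q_nq_m
=\sum_{i<j}\min(r_i,r_j)\,p_ip_j .
\end{aligned}
\tag{3.6}
$$

The equality holds because each pair consisting of a step in direction $i$ and a step in direction $j$ is counted exactly once, whichever comes first. By (2.1), the right side of (3.1) is therefore a lower bound for $ET_\varphi$.

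For an ESP with order $\pi$, (2.1) reads

$$
ET_\varphi=ED+2\sum_{\ell<m}b_{\pi(\ell)}p_{\pi(m)}. \tag{3.7}
$$

This equals the lower bound if and only if $b_{\pi(\ell)}p_{\pi(m)}\le b_{\pi(m)}p_{\pi(\ell)}$ for all $\ell<m$, which is (3.2).

It remains to show that, when each $h_i$ is strictly decreasing, an optimal plan is an ESP. For such a plan all members of (3.6) are equal and finite, so equality holds in (3.3) at every step. Consider the steps with $P(N\ge n)>0$, which form an initial segment of the plan. Each has $q_n>0$, since otherwise the left side of (3.3) would be positive and the right side zero. By the strict part of Lemma 3.1, each has $t_n\ge b_{i_n}$.

Such a step leaves nothing to be found in its direction. Hence, by (2.2), the segment contains exactly one step in each direction, and for these steps $q_n=p_{i_n}$ and $P(N>n)=u_n$. Equality in (3.3) becomes $t_nu_n=b_{i_n}u_n$. As $u_n>0$ for the first $k-1$ steps, they have $t_n=b_{i_n}$, and the plan is an ESP. ∎

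*Remarks and Special Cases:*

1. Monotonicity was used only to compare the two ends of (3.4). That comparison is automatic for $t\ge b_i$, and for the remaining $t$ it amounts to

$$
F_i(t)\le\frac{t}{p_it+(1-p_i)b_i},\qquad 0<t<b_i. \tag{3.8}
$$

   The same proof therefore gives the optimality assertion whenever (3.8) holds for every $i$, and uniqueness whenever it holds strictly for all such $t$ and $i$. This assumption is weaker than monotonicity. For example, let $p_i=1/2$ and let $F_i$ have masses $1/2,\ 1/10,\ 2/5$ at the points $1/2,\ 3/4,\ 1$. Then (3.8) holds strictly, although $h_i(1/2)=3/4<7/8=h_i(3/4)$.

2. The right side of (3.8) exceeds $t/b_i$. Thus all conclusions of Theorem 3.1 hold if $F_i(t)\le t/b_i$ on $(0,b_i)$ for every $i$. This includes the uniform and increasing return to scale cases discussed in [7].

3. Suppose that $r_1=\cdots=r_k$, so that by (3.7) all ESPs have the same cost. Fix $i$ and $0<t<b_i$. Let $\psi$ be an ESP that takes direction $i$ last, and let $\varphi$ be $\psi$ preceded by the step $(t,i)$. With probability $p_iF_i(t)$ the extra step saves $2\sum_{j\ne i}b_j=2r_i(1-p_i)$, and otherwise it costs $2t$ (compare (3.4) of [7]). Hence

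$$
ET_\varphi-ET_\psi=2\big[\,t(1-p_iF_i(t))-b_i(1-p_i)F_i(t)\,\big],
$$

   which is negative precisely when (3.8) fails at $t$. Together with Remark 1, this shows that when the $r_i$ are equal, an ESP is optimal if and only if (3.8) holds for every $i$. This recovers the characterization of that case by Alpern and Lidbetter ([1], Theorem 6).

## References

[1] S. Alpern and T. Lidbetter, *Search and delivery man problems: When are depth-first paths optimal?*, European J. Oper. Res. **285** (2020), 965–976; arXiv:1910.13178 (theorem numbers refer to the arXiv version).

[2] A. Beck, *On the linear search problem,* Isr. J. Math. **2** (1964), 221–228.

[3] A. Beck, *More on the linear search problem,* Isr. J. Math. **3** (1965), 61–70.

[4] R. Bellman, *Problem 63-9, An optimal search,* SIAM Rev. **5** (1963), 274.

[5] W. Franck, *An optimal search problem,* SIAM Rev. **7** (1965), 503–512.

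[6] S. Gal, *Minimax solutions for linear search problems,* SIAM J. Appl. Math. **27** (1974), 17–30.

[7] O. Kella, *Star search — a different show,* Isr. J. Math. **81** (1993), 145–159.

[8] W. E. Smith, *Various optimizers for single-stage production,* Naval Res. Logist. Quart. **3** (1956), 59–66.
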